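# Cauchy limits for kernel regression on a smooth spatial covariate under domain expanding and infill asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimators of mean and variance functions of Kurisu (2019) when the covariate is a smooth Gaussian surface. If the area of the domain times the bandwidth tends to zero, the factor $f'/f$ in the classical bias is replaced by a Cauchy variable generated by the saddle points of the surface. At the usual bandwidth $n^{-1/5}$ the estimators are then not asymptotically normal. We find the limit in every regime, show that the jackknife has a $1/3$-stable error, and compute the limiting coverage of confidence bands on a growing number of points.

## 1. Introduction

Covariates such as elevation or temperature are usually regarded as smooth surfaces, and monitoring networks grow in both extent and density. Consider the model
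$$Y(s_j)=\mu(X(s_j))+\sigma(X(s_j))V(s_j),\qquad s_j\in\mathbb R^2,\quad j=1,\dots,n,\tag{1.1}$$
with a stationary scalar field $X$ of marginal density $f$ and i.i.d. errors. Under the domain expanding and infill (DEI) asymptotics of Lu and Tjøstheim (2014), the domain grows while nearest-neighbour distances shrink to zero. In this framework Kurisu (2019) obtained normal limits and confidence bands for kernel estimators of $\mu$ and $\sigma^2$.

Those results assume that the densities of $(X(s_j),X(s_k))$ are uniformly bounded. Under infill this excludes every continuous field, since the law of the pair concentrates on the diagonal. We ask what happens to the same estimators when $X$ is smooth.

The errors are independent, so one might expect no change. However, the bias of the Nadaraya–Watson estimator contains the derivative of the design density. Under dense sampling the relevant density is the occupation density $\ell_n$ of the realised surface, which has a logarithmic peak at the height of every saddle point. On a domain of area $A_n$, the derivative $\ell_n'(x)$ is therefore an average of about $A_n$ terms with tails of order $1/t$. Enlarging the domain does not make it converge to $f'(x)$.

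With bandwidth $b_n$, the behaviour is governed by $\lambda_n=A_nb_n$. We prove three results.

1. If $\lambda_n\to0$, the factor $f'/f$ in the bias becomes a Cauchy variable with explicit parameters. For $b_n\sim cn^{-1/5}$ and $\mu'(x)\ne0$, the estimator is asymptotically normal if and only if $A_n/n^{1/5}\to\infty$.
2. The jackknife is meant to reduce the bias to $O(b_n^4)$. It leaves a random term of order $b_n^2\min(\lambda_n^2,\lambda_n^{-1/2})$, which at first grows with the domain.
3. Undersmoothing repairs inference at finitely many points, but not at a growing number $N$ of points, the case left open in Remark 3.2 of Kurisu (2019). In the range we treat, coverage falls from its nominal level to zero as $N$ passes $(nb_n^5)^{-1/2}\sqrt{2\log N}$.

Normal limits for spatial regression are given by Hallin, Lu and Tran (2004) on lattices. Kurisu (2022) allows infill, under conditions that keep the number of observations per unit area in a kernel window small. Castellana and Leadbetter (1986) and Bosq (1997) showed that path regularity affects rates of kernel estimation in continuous time.

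The singularities of $\ell_n$ are those of van Hove (1953), and the idea that singularities produce power tails appears in Berry (1982). Peccati and Stecconi (2024) use related singularities to study the non-regularity of planar nodal length. Cauchy laws for sums of reciprocals of Poisson points are classical; see Aizenman and Warzel (2015). Muirhead (2020) bounds the number of critical points in thin height windows, and Beliaev and Hegde (2026) prove Poisson approximation for high maxima. To our knowledge, neither a Cauchy limit for $\ell_n'$ nor its effect on regression has been obtained before.

The proof splits the plane according to the size of $\nabla X$. Where the gradient is large, we integrate by parts and bound a variance. Where it is small, only a few critical points matter, and they are asymptotically Poisson.

Section 2 lists the assumptions, Section 3 states the results, and Section 4 gives an example. Appendix A contains the proofs.

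### 1.1. Notations

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_2$ for the $L^2$ norm. Let $g_b(y)=g(y/b)/b$ and $a_-=\max(-a,0)$. The law $\mathrm{Cauchy}(m,\gamma)$ has characteristic function $e^{\mathrm imt-\gamma|t|}$. For a symmetric matrix $H$, $\mathrm{sg}(H)$ is $1$ if $H$ is positive definite, $-1$ if it is negative definite, and $0$ otherwise. We usually write $A,b$ for $A_n,b_n$.

## 2. Assumptions

The following conditions hold throughout.

**(A1): Spatial process.** $X$ is a centred stationary Gaussian field on $\mathbb R^2$ with covariance function $r$, normalised so that $\operatorname{Var}X(0)=1$ and $\operatorname{Cov}(\nabla X(0))=I_2$. It has a spectral density $\mathfrak s$ with $\int\|\xi\|^9\mathfrak s(\xi)d\xi<\infty$. The function $\rho(t)=\max_{|\alpha|\le8}|\partial^\alpha r(t)|$ is integrable.

**(A2): Bandwidth and sampling scheme.** $s_j=\sqrt{A}\,v_j$, where the $v_j$ are i.i.d. with a compactly supported $C^3$ density $w$. Moreover $A\to\infty$, $b\to0$ and $nb\to\infty$.

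**(A3): Kernel.** $K$ is a continuous symmetric probability density supported in $[-1,1]$, with $K(0)>0$. Put $c_K=\int u^2K(u)du$.

**(A4): Regression model.** On a neighbourhood of a compact interval $I$, we have $\mu\in C^4$, $\sigma\in C^2$ and $\sigma>0$. The errors satisfy $EV=0$, $EV^2=1$ and $V_4:=EV^4-1\in(0,\infty)$. The field, the sites and the errors are independent.

**Remark 2.1.** Under (A1), $X$ has $C^4$ paths and $f$ is the standard normal density. The design in (A2) is DEI when $n$ is large enough relative to $A$. For $w\propto(1-\|v\|^2)_+^4$, it suffices that $A^3\log n=o(n)$. Remark A.1 covers uniform sampling of a convex region.

## 3. Limit theorems for the mean and variance functions

Write $X_j=X(s_j)$, $Y_j=Y(s_j)$ and $\hat f(x)=n^{-1}\sum_jK_b(X_j-x)$. The estimators of Kurisu (2019), with a common bandwidth, are
$$\hat\mu_b(x)=\frac{\sum_jK_b(X_j-x)Y_j}{n\hat f(x)},\qquad\hat\mu^*=2\hat\mu_b-\hat\mu_{\sqrt2b},\qquad\hat\sigma^2(x)=\frac{\sum_jK_b(X_j-x)\{Y_j-\hat\mu^*(X_j)\}^2}{n\hat f(x)}.$$

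### 3.1. Limit theorems at fixed points

Let $K^*=2K-K_{\sqrt2}$, and define
$$T_x(g)=\frac1A\int w(s/\sqrt A)\,g_b(X(s)-x)\,ds,$$
$$S_n(x)=\frac{T_x(uK)}{c_Kbf(x)},\qquad S_n^*(x)=\frac{T_x(uK^*)-ET_x(uK^*)}{c_Kbf(x)}.$$
Here $uK$ denotes the function $u\mapsto uK(u)$. Let $G_1,G_3$ be the compactly supported solutions of $-G_1'=uK/c_K$ and $-G_3'''=uK^*/c_K$. Then $\int G_1=1$ and $\int G_3=-\int u^4K/(3c_K)\neq0$. Thus $S_n(x)$ is $\ell_n'(x)/f(x)$ smoothed by the kernel $G_1$.

Let $P_x$ be the law of $H=\nabla^2X(0)$ given $X(0)=x$, and put
$$m(x)=-x-E_x\big[\mathrm{sg}(H)\sqrt{|\det H|}\big],\qquad\gamma(x)=E_x\sqrt{(\det H)_-}>0 .$$

**Proposition 3.1.** *Let $x\in I$.*

*(i) If $\lambda_n\to0$, then $S_n(x)\xrightarrow{d}\mathrm{Cauchy}(m(x),\gamma(x))$. Also $\lambda_n^{-2}S_n^*(x)$ converges to the law with characteristic function $\exp(-\gamma^*(x)|t|^{1/3})$, where*
$$\gamma^*(x)=\frac{\sqrt3\,\Gamma(2/3)}{2\pi}\Big|4f(x)^2\!\int G_3\Big|^{1/3}E_x\big[(\det H)_-^{5/6}\big]\int w^{1/3}.$$

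*(ii) If $\lambda_n\to\lambda\in(0,\infty)$, then $S_n(x)$ and $S_n^*(x)$ converge to infinitely divisible laws with non-zero Lévy measures, determined by (A.7).*

*(iii) If $\lambda_n\to\infty$, then $S_n(x)\to f'(x)/f(x)$ in probability and $S_n^*(x)=O_P(\lambda_n^{-1/2})$. If also $r$ has compact support, then*
$$\lambda_n^{1/2}S_n^*(x)\xrightarrow{d}N\big(0,\,2\pi\|w\|_2^2\|G_3''\|_2^2/f(x)\big).$$

*In (i) and (ii), the values at finitely many distinct points are asymptotically independent.*

The Cauchy law depends on neither $K$ nor $w$. Its centre $m(x)$ differs in general from $f'(x)/f(x)=-x$.

Let $\mathcal F$ be generated by $X$ and the sites. Call $Z_n(\cdot)$ *conditionally normal* if, for distinct $x_1,\dots,x_N\in I$, the law of $(Z_n(x_i))_{i\le N}$ given $\mathcal F$ converges in probability to $N(0,I_N)$. Such a $Z_n$ is asymptotically independent of $S_n$ and $S_n^*$.

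**Theorem 3.1.** *Put $\varepsilon_n=b^2+(nb)^{-1/2}$. There are conditionally normal $Z_n$ and $Z_n'$ such that, at each $x\in I$,*
$$\hat\mu_b-\mu=\frac{\sigma\|K\|_2}{\sqrt{nbf}}Z_n+c_Kb^2\Big\{\frac{\mu''}2+\mu'S_n\Big\}+o_P(\varepsilon_n),$$
$$\hat\sigma^2-\sigma^2=\frac{\sigma^2\sqrt{V_4}\|K\|_2}{\sqrt{nbf}}Z_n'+c_Kb^2\Big\{\frac{(\sigma^2)''}2+(\sigma^2)'S_n\Big\}+o_P(\varepsilon_n).$$
*Suppose that $nb^5\to c\in(0,\infty)$ and $\mu'(x)\ne0$. Then $\sqrt{nb}(\hat\mu_b(x)-\mu(x))$ is asymptotically normal if and only if $\lambda_n\to\infty$. If $\lambda_n\to0$, its limit is the sum of independent normal and Cauchy variables. The same holds for $\hat\sigma^2$ when $\sigma'(x)\neq0$.*

When $nb^5\to0$, Theorem 3.1 extends the fixed-point normal limits of Kurisu (2019) to smooth fields, at any infill rate.

**Theorem 3.2.** *Put $\varrho_n=\min(\lambda_n^2,\lambda_n^{-1/2})$. There is a conditionally normal $Z_n^*$ such that, at each $x\in I$,*
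$$\hat\mu^*-\mu=\frac{\sigma\|K^*\|_2}{\sqrt{nbf}}Z_n^*+c_Kb^2\mu'S_n^*+O_P(b^4)+o_P\big(b^2\varrho_n+(nb)^{-1/2}\big).$$
*Suppose that $nb^9\to0$, $\mu'(x)\ne0$ and $r$ has compact support. Then*
$$\frac{\sqrt{nbf(x)}}{\sigma(x)\|K^*\|_2}\big(\hat\mu^*(x)-\mu(x)\big)\xrightarrow{d}N(0,1)\quad\Longleftrightarrow\quad\min(nb^9A^4,\ nb^4/A)\to0 .$$

For $b=n^{-\beta}$ with $1/9<\beta\le1/5$ and $A=n^\alpha$, this limit fails exactly when $(9\beta-1)/4\le\alpha\le1-4\beta$. So each such bandwidth fails on an intermediate range of domain sizes.

### 3.2. Confidence bands for the mean function

Now let $x_1,\dots,x_N$ be equally spaced across $I$, with $N=N_n\to\infty$.

**Proposition 3.2.** *If $N\lambda_n\to0$, then for every continuous function $a$ on $I$ and every $t>0$,*
$$P\Big(\max_{i\le N}|a(x_i)S_n(x_i)|\le Nt\Big)\to\exp\Big(-\frac2{\pi t|I|}\int_I|a|\gamma\Big).$$

Let $q_\tau$ be the $(1-\tau)$-quantile of the largest of $N$ independent $|N(0,1)|$ variables. The band of Kurisu (2019) is
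$$\hat C(x_i)=\Big[\hat\mu_b(x_i)\pm q_\tau\,\hat\sigma(x_i)\|K\|_2\big/\sqrt{nb\hat f(x_i)}\Big].$$

**Theorem 3.3.** *Suppose that $\mu$ is not constant on $I$, and that*
$$N\{\lambda_n+A^{-1}+(nb)^{-1/2}\}\to0,\qquad\frac{N\sqrt{nb^5}}{\sqrt{2\log N}}\to\kappa\in[0,\infty].$$
*Then*
$$P\big(\mu(x_i)\in\hat C(x_i)\text{ for all }i\big)\to(1-\tau)e^{-\kappa\chi},\qquad\chi=\frac{2c_K}{\pi\|K\|_2|I|}\int_I\frac{|\mu'|\sqrt f\,\gamma}{\sigma}.$$

For example, let $b=n^{-0.22}$, $A=n^{0.1}$ and $N\sim n^\nu$, so that $nb^5\to0$. The coverage tends to $1-\tau$ for $0<\nu\le0.05$, and to $0$ for $0.05<\nu<0.1$.

**Remark 3.1.** The variable $S_n$ enters only through the linear Taylor term of $\mu$, which local linear weights cancel exactly. This is a new reason to prefer those weights (Fan, 1992), since here the design bias cannot be removed by subtracting a deterministic quantity.

## 4. An example

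Let $r(t)=e^{-\|t\|^2/2}$. Under $P_x$, the eigenvalues of $H$ are $U\pm W$, where $U\sim N(-x,1)$ and $W^2\sim\chi^2_2$ are independent. Integrating out $W$ gives
$$E\big[\sqrt{(\det H)_-}\mid U\big]=\sqrt{\pi/2}\,e^{-U^2/2},$$
$$U-E\big[\mathrm{sg}(H)\sqrt{|\det H|}\mid U\big]=\int_0^Ue^{(y^2-U^2)/2}dy=\int_0^\infty e^{-y^2/2}\sin(Uy)\,dy .$$
Hence
$$\gamma(x)=\frac{\sqrt\pi}2e^{-x^2/4},\qquad m(x)=-\int_0^\infty e^{-y^2}\sin(xy)\,dy .$$
At $x=0$ the classical design bias vanishes, whereas the limit of $S_n(0)$ exceeds $\sqrt\pi/2$ in absolute value with probability $1/2$. For large $x$ the centre behaves like $-1/x$, rather than $-x$.

## Appendix A. Proofs

Put $w_n(s)=w(s/\sqrt A)$ and $\hat T_x(g)=n^{-1}\sum_jg_b(X_j-x)$. Let $\mathbf j(s)$ be the vector of distinct derivatives of $X$ at $s$ of orders $0$ to $4$. Define
$$\Lambda(s)=1+\max_{|\alpha|\le4}\sup_{B(s,1)}|\partial^\alpha X|,\qquad\theta(s)=\max\{\Lambda(s),\|\nabla^2X(s)^{-1}\|\}.$$
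Define $\Lambda^+$ and $\theta^+$ likewise, with radius $2$. We use three facts.

**(N)** For distinct $t_1,\dots,t_p$, the vector $(\mathbf j(t_1),\dots,\mathbf j(t_p))$ is non-degenerate, because a non-zero exponential polynomial cannot vanish on a set of positive measure. This is uniform when the mutual distances are bounded below. Indeed $\rho(t)\to0$ at infinity, so every limit of the covariance matrices is block diagonal with non-degenerate blocks. Also, $\nabla X(s)$ is independent of $(X(s),\nabla^2X(s))$.

**(D)** Suppose $\theta(s)\le L$, and let $r_L=c/L^2$ for a small absolute constant $c$. On $B(s,r_L)$ the Hessian is within $1/(2L)$ of $\nabla^2X(s)$. So $\|\nabla X(t)-\nabla X(t')\|\ge\|t-t'\|/(2L)$ there. If $2L\|\nabla X(s)\|<r_L$, the contraction principle gives a critical point within $2L\|\nabla X(s)\|$ of $s$.

**(KR)** We use the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4). Let $Z:\mathbb R^d\to\mathbb R^d$ be a $C^2$ Gaussian field, non-degenerate near a compact set $B$. Let $g_t$ be a bounded continuous function of $t$ and of a jointly Gaussian continuous field. Then
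$$E\sum_{t\in B:\,Z(t)=0}g_t=\int_BE\big[|\det Z'(t)|\,g_t\mid Z(t)=0\big]\,p_{Z(t)}(0)\,dt .$$

### A.1. Auxiliary lemmas

**Lemma A.1.** *Let $g$ be continuous with compact support. Uniformly in $x\in I$,*
$$ET_x(g)=\int g(u)f(x+bu)du,\qquad\operatorname{Var}T_x(g)\le\frac CA,\qquad E(\hat T_x(g)-T_x(g))^2\le\frac C{nb}.$$
*If $g=G'$ with $G$ compactly supported, then $\operatorname{Var}T_x(g)\le Cb/A$, and*
$$(A/b)\operatorname{Var}T_x(g)\to2\pi f(x)\|w\|_2^2\|G\|_2^2 .$$

*Proof.* The formula for the mean is immediate. The bound for $\hat T_x$ holds because, given $X$, it is an i.i.d. average with mean $T_x(g)$.

Let $p_t$ be the density of $(X(0),X(t))$, and let $W(v)=\int w(v')w(v'+v)dv'$. Then $\operatorname{Var}T_x(g)=A^{-1}\int W(t/\sqrt A)c_b(t)dt$, where
$$c_b(t)=\iint g(u)g(u')\,(p_t-f\otimes f)(x+bu,x+bu')\,du\,du'.$$
For $\|t\|\le1$ we have $1-r(t)^2\asymp\|t\|^2$. Hence $p_t\le C/\|t\|$ and $|\partial_1\partial_2p_t|\le C/\|t\|^3$. For $\|t\|>1$, both $p_t-f\otimes f$ and its mixed derivative are $O(|r(t)|)$. This gives the bound $C/A$.

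If $g=G'$, integrate by parts in $u$ and $u'$. This gives $|c_b(t)|\le C\min(\|t\|^{-1},b^2\|t\|^{-3})$ for $\|t\|\le1$, and $|c_b(t)|\le Cb^2|r(t)|$ otherwise. The bound $Cb/A$ follows. Substituting $t=bz$, dominated convergence shows that $(A/b)\operatorname{Var}T_x(g)$ tends to
$$2\pi f(x)\|w\|_2^2\int_0^\infty\!\!\iint g(u)g(u')\Big\{f\Big(\frac{u-u'}y\Big)-f(0)\Big\}du\,du'\,dy .$$
We could subtract $f(0)$ because $\int g=0$. The $y$-integral of the braces is $-|u-u'|/2$, and $-\frac12\iint g(u)g(u')|u-u'|=\|G\|_2^2$. ∎

Fix $k\in\{1,2,3\}$ and $G\in C^k$ supported in $[-2,2]$. For a scale $\eta=\eta_n\to0$, put
$$J(x)=(-1)^k\eta^k\int w_n(s)\,(G_b)^{(k)}(X(s)-x)\,ds .$$
Let $\phi$ be smooth and non-increasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For fixed $M\ge1$, write $J=J^{\rm near}+J^{\rm far}$. Here $J^{\rm near}$ has the extra factor $\phi(\|\nabla X(s)\|^2/M\eta)$ in the integrand.

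**Lemma A.2.** *Uniformly in $x\in I$, and with $C$ independent of $M$, for all large $n$,*
$$EJ^{\rm far}(x)=(1+o(1))A\eta^k\int G(u)f^{(k)}(x+bu)du,\qquad\operatorname{Var}J^{\rm far}(x)\le CA\eta M^{1-2k}.$$

*Proof.* The formula for the mean follows from the independence of $X(s)$ and $\nabla X(s)$.

(Step 1): *Integration by parts.* Put $\epsilon=M\eta\le1$ and $\Phi=w_n\{1-\phi(\|\nabla X\|^2/\epsilon)\}$. Define $\mathcal D\Phi=\operatorname{div}(\Phi\nabla X/\|\nabla X\|^2)$. Since $\int\Phi\,h'(X)=-\int(\mathcal D\Phi)\,h(X)$, we have
$$J^{\rm far}=\eta^k\int\xi(s)ds,\qquad\xi=(\mathcal D^k\Phi)\,G_b(X-x).$$
The variable $\xi(s)$ is a function of $s$ and $\mathbf j(s)$, and it vanishes off $\operatorname{supp}w_n$. With $\mathcal P=(1+\|\mathbf j\|)^C$,
$$|\xi|\le C\,\mathcal P\,b^{-1}\|\nabla X\|^{-2k}\,1\{|X-x|\le2b,\ \|\nabla X\|^2\ge\epsilon/2\}.\tag{A.1}$$

(Step 2): *Nearby points.* Let $t=ye$ with $0<y\le1$ and $\|e\|=1$. Consider
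$$\zeta=\Big(X(0),\ \frac{X(t)-X(0)}y,\ \partial_{e^\perp}X(0),\ \frac{\nabla X(t)-\nabla X(0)}y\Big)\in\mathbb R^5 .$$
Its covariance extends continuously to $y=0$, where $\zeta=(X,\partial_eX,\partial_{e^\perp}X,\partial_e\nabla X)(0)$. By (N) and compactness, it is uniformly non-degenerate. Gaussian regression then bounds its density, multiplied by $E[\mathcal P(0)\mathcal P(t)\mid\zeta]$, by $Ce^{-c\|\zeta\|^2}$.

Let $\mathcal E_R(s)=\{|X(s)-x|\le2b,\ \|\nabla X(s)\|\le R\}$. On $\mathcal E_R(0)\cap\mathcal E_R(t)$, the four blocks of $\zeta$ lie in balls of radii $2b$, $4b/y$, $R$ and $2R/y$. Therefore
$$E\big[\mathcal P(0)\mathcal P(t);\ \mathcal E_R(0)\cap\mathcal E_R(t)\big]\le Cb^2y^{-1}R\min(1,R^2/y^2).\tag{A.2}$$
For a square $D$ of diameter $1$, integration in polar coordinates gives
$$E\Big(b^{-1}\int_D\mathcal P\,1_{\mathcal E_R}\Big)^2\le CR^2 .$$
Split (A.1) into the shells $R/2<\|\nabla X\|\le R$ with $R=2^j\sqrt\epsilon$, $j\ge0$. Minkowski's inequality gives $E(\int_D|\xi|)^2\le C\epsilon^{1-2k}$. So the pairs with $\|s-t\|\le1$ contribute at most $CA\epsilon^{1-2k}$ to $\operatorname{Var}\int\xi$.

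(Step 3): *Distant points.* Let $\|s-t\|>1$, and interpolate linearly between the covariance of $(\mathbf j(s),\mathbf j(t))$ and its block diagonal part. By (N), the joint density differs from the product density by at most $C\rho(s-t)e^{-c\|\mathbf j\|^2-c\|\mathbf j'\|^2}$.

On the support of $\xi$ we have $\|\nabla X\|^{-2k}\le C\epsilon^{1/2-k}\|\nabla X\|^{-1}$, and $1/\|z\|$ is locally integrable on $\mathbb R^2$. Thus (A.1) gives $|\operatorname{Cov}(\xi(s),\xi(t))|\le C\rho(s-t)\epsilon^{1-2k}$. These pairs also contribute at most $CA\epsilon^{1-2k}$. ∎

**Lemma A.3.** *For each $C_0$ there is a function $\omega$, with $\omega(L)\to0$ as $L\to\infty$, such that for small $\eta$ and all $x\in I$,*
$$P\big(|X(0)-x|\le C_0\Lambda^+(0)\eta,\ \ \|\nabla X(0)\|\le C_0\Lambda^+(0)\sqrt\eta,\ \ \theta^+(0)>L\big)\le\eta^2\omega(L).$$

*Proof.* Regress $X$ on $\zeta_0=(X(0),\nabla X(0))$, and let $\Lambda^\perp$ be $\Lambda^+(0)$ computed for the residual field. It is independent of $\zeta_0$ and has all moments. Also $\Lambda^+(0)\le\Lambda^\perp+C\|\zeta_0\|$.

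On the event in question, $\|\zeta_0\|\le C+C\Lambda^+(0)\sqrt\eta$. Hence $\Lambda^+(0)\le C\Lambda^\perp$ for small $\eta$. So the part of the event where $\Lambda^+(0)>L'$ has probability at most $C\eta^2E[(\Lambda^\perp)^3;\Lambda^\perp>L'/C]$.

Take $L'\le L$. On the remaining part, the Hessian satisfies $\|H\|\le2L'$ and $|\det H|\le2L'/L$. Since $(\zeta_0,H)$ has a bounded density, this part has probability at most $C\eta^2L'^3$ times the volume of that set of matrices. Let $L\to\infty$, and then $L'\to\infty$. ∎

We now work in one of two settings.

- **(F)** The points $x_1,\dots,x_N$ are fixed, $\eta=1/A$, and $b/\eta\to\lambda\in[0,\infty)$. Let $\varpi=\sum_i\delta_{x_i}$.
- **(G)** The points are as in Section 3.2, $\eta=1/(AN)$, and $b/\eta\to\lambda=0$. Let $\varpi$ be the uniform distribution on $I$.

In both settings, $A\eta\sum_i\delta_{x_i}\to\varpi$ and $\eta$ is negligible compared with the spacing of the $x_i$. Let $\Pi_n$ consist of the points
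$$(x,v,u,H)=\Big(x_i,\ \frac c{\sqrt A},\ \frac{X(c)-x_i}\eta,\ \nabla^2X(c)\Big),\qquad i\le N,\quad\nabla X(c)=0 .$$
Let $\Pi$ be a Poisson process with intensity $\varpi(dx)\,dv\,du\,\nu_x(dH)$, where
$$\nu_x(dH)=\frac{f(x)}{2\pi}|\det H|\,P_x(dH).$$
Note that $1$, $|\det H|^{-1}$ and $\|H^{-1}\|$ are $\nu_x$-integrable.

**Lemma A.4.** *On each window $\{\|v\|\le u_0,\ |u|\le u_0\}$, $\Pi_n$ converges in law to $\Pi$ as a finite point measure. The maximum of $\theta(c)$ over the points in the window is tight.*

*Proof.* Let $0\le\psi\le1$ be continuous and vanish outside some window. Give the point coming from $c$ the weight $\psi_L=\psi\cdot\phi(\theta(c)/L)$. For large $n$, each $c$ has positive weight for at most one $i$. By (D), critical points of positive weight are $r_L$-separated.

Apply (KR) to $(\nabla X(c_1),\dots,\nabla X(c_p))$ on separated tuples. Put $c_j=\sqrt Av_j$ and $y_j=x_{i_j}+\eta u_j$. The expected sum of $\prod_j\psi_L$ over ordered $p$-tuples of distinct points equals
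$$(A\eta)^p\sum_{i_1,\dots,i_p}\iint\mathbf p_c(y)\,E\Big[\prod_j|\det\nabla^2X(c_j)|\,\psi_L\ \Big|\ X(c_j)=y_j,\ \nabla X(c_j)=0,\ j\le p\Big]dv\,du .$$
Here $\mathbf p_c(y)$ is the density of the conditioning variables at the stated values. The integrand is bounded, by (N) and because $\theta\le L$.

For distinct fixed $v_j$, the points $c_j$ move apart. The fields $X(c_j+\cdot)$ have a fixed law in $C^4(\bar B(0,1))$, and their cross-covariances vanish in the limit. So they converge jointly to independent copies. The regression coefficients converge in $C^4$, so the conditioned fields also become independent, locally uniformly in $y$.

By dominated convergence, the displayed expression tends to $\beta_L^p$, where $\beta_L$ is its limit for $p=1$. The Bonferroni inequalities now give $E\prod(1-\psi_L)\to e^{-\beta_L}$.

As $L\to\infty$, $\beta_L$ increases to the integral $\beta$ of $\psi$ against the intensity of $\Pi$. The one-point formula gives $E\sum(\psi-\psi_L)\to\beta-\beta_L$. This proves the tightness, and also $E\prod(1-\psi)\to e^{-\beta}$. ∎

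For invertible $H$, let $Q_H(z)=z^\top Hz/2$. Let $\ell_{H,M}$ be the density of the image of $\phi(\|Hz\|^2/M)\,dz$ under $Q_H$. With the convention $G_0=(\int G)\delta_0$, define the distributional pairing
$$F_M(u,H)=\big\langle\ell_{H,M}^{(k)},\,G_\lambda(u+\cdot)\big\rangle,\qquad u\ne0 .$$
It vanishes unless $|u|\le2\lambda+M\|H^{-1}\|$. So only finitely many points of $\Pi$ have $w(v)F_M(u,H)\neq0$.

**Lemma A.5.** *Fix $M$ and $\delta>0$, and let $u_0$ be sufficiently large. For large $n$, with probability at least $1-\delta$, simultaneously for all $i$,*
$$J^{\rm near}(x_i)=\sum\{w(v)F_M(u,H)+o(1)\}.$$
*The sum is over the points of $\Pi_n$ in the window that have $x=x_i$, and the $o(1)$ is uniform.*

*Proof.* (Step 1): *Localisation.* Only the sets
$$\mathcal N_i=\{s\in\operatorname{supp}w_n:\ |X(s)-x_i|\le2b,\ \|\nabla X(s)\|^2\le M\eta\}$$
contribute. Suppose some $s\in\mathcal N_i$ has $\theta(s)>L$. By Taylor's formula and $b\le C\eta$, the event of Lemma A.3, with $L/2$ in place of $L$, then holds at every point of $B(s,\sqrt\eta)$ for small $\eta$.

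Apply Markov's inequality to the area of the set of such points. The probability that such $s$ and $i$ exist is at most $CAN\eta\,\omega(L/2)\le C\omega(L/2)$, which we make less than $\delta/2$.

Otherwise (D) applies. Each point of $\mathcal N_i$ then lies within $C\sqrt\eta$ of a critical point $c$ with $|X(c)-x_i|\le C\eta$. This critical point is in the window once $u_0$ is large.

(Step 2): *One critical point.* By Lemma A.4, choose a new $L$ such that, outside probability $\delta/2$, the window has at most $L$ points, all with $\theta(c)\le L$ and $|u|\ge1/L$. Their discs $B(c,r_L/2)$ are disjoint.

Put $Q(z)=\{X(c+\sqrt\eta z)-X(c)\}/\eta$ and $l=b/\eta$. The disc around $c$ contributes
$$(-1)^k\int w_n(c+\sqrt\eta z)\,\phi(\|\nabla Q(z)\|^2/M)\,(G_l)^{(k)}(u+Q(z))\,dz .$$
By (D), the integrand vanishes for $\|z\|>2L\sqrt M$. On bounded sets, $Q-Q_H\to0$ in $C^4$ and $w_n(c+\sqrt\eta z)-w(v)\to0$ in $C^3$, uniformly.

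If $\lambda>0$, the claim follows from the continuity of $G^{(k)}$.

If $\lambda=0$, then $|Q|\ge1/(2L)$ on the support of the integrand, so $\|\nabla Q\|$ is bounded below there. Integrate by parts $k$ times as in Lemma A.2, and use the coarea formula. The contribution becomes a $G_l$-average of integrals over regular level curves of $Q$. By the implicit function theorem, it differs from $w(v)\ell_{H,M}^{(k)}(-u)\int G$ by $o(1)$. ∎

The next lemma describes the van Hove singularities, with bounds that are uniform in $H$. Put
$$\ell_H^0(y)=|\det H|^{-1/2}\times\begin{cases}2\pi\,1\{\mathrm{sg}(H)\,y>0\},&\det H>0,\\-2\log|y|,&\det H<0.\end{cases}$$

**Lemma A.6.** *The function $\ell_{H,M}-\ell_H^0$ is smooth, and its derivatives tend to zero locally uniformly as $M\to\infty$. For $y\neq0$ and $k=1,2,3$, with an absolute constant $C$,*
$$|\ell_{H,M}^{(k)}(y)|\le C|\det H|^{-1/2}|y|^{-k},\qquad|\ell_{H,M}(y)-\ell_{H,M}(-y)|\le C|\det H|^{-1/2}.\tag{A.3}$$

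*Proof.* Since $\ell_{H,M}(y)=\ell_{H,1}(y/M)$, it suffices to prove smoothness and (A.3) for $M=1$. Let $\alpha_1,\alpha_2$ be the absolute eigenvalues of $H$.

If $H$ is definite, polar coordinates give
$$\ell_{H,1}(y)=|\det H|^{-1/2}\,1\{\mathrm{sg}(H)y>0\}\int_0^{2\pi}\phi\big(2|y|(\alpha_1\cos^2t+\alpha_2\sin^2t)\big)dt .$$
All the claims follow from this.

For a saddle, with $\alpha_1$ the positive eigenvalue, hyperbolic coordinates give, for $y>0$,
$$\ell_{H,1}(\pm y)=4|\det H|^{-1/2}\int_0^\infty\phi(yh_\pm(t))\,dt .$$
Here $h_+=2(\alpha_1\cosh^2t+\alpha_2\sinh^2t)$, and $h_-$ is obtained by exchanging $\alpha_1$ and $\alpha_2$.

We have $h_\pm(t+1)>2h_\pm(t)$. So $\{t:1/2\le yh_\pm(t)\le1\}$ has length at most $1$, which gives the first bound. The second follows from $h_\pm(t+1)\ge h_\mp(t)$ and the monotonicity of $\phi$.

For smoothness at $0$, choose linear coordinates in which $Q_H=z_1z_2$. Then
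$$\ell_{H,1}(y)=|\det H|^{-1/2}\int\Phi(z,y/z)\,\frac{dz}{|z|},$$
where $\Phi$ is smooth, compactly supported, and equal to $1$ on some square $[-d,d]^2$. For $|y|<d^2$, the ranges $|z|>d$ and $|y/z|>d$ give smooth functions of $y$. The remaining range gives $2\log(d^2/|y|)$. ∎

### A.2. Proofs of the propositions

**Proof of Proposition 3.1.**

(Step 1): *A general limit for bounded $\lambda_n$.* In setting (F),
$$J(x)=(-1)^k\frac{T_x(G^{(k)})}{b\lambda_n^{k-1}}.\tag{A.4}$$
By Lemmas A.4 and A.5, the $J^{\rm near}(x_i)$ converge to independent compound Poisson variables. Their characteristic exponents are
$$\Psi_M(t)=\iiint\big(e^{\mathrm itwF_M}-1\big)\,dv\,du\,\nu_x(dH).$$
By Lemma A.2, the mean of $J^{\rm far}(x)$ tends to $1_{\{k=1\}}f'(x)\int G$, and its variance is at most $C/M$. It remains to let $M\to\infty$.

By Lemma A.6, $F_M$ converges to $F(u,H)=\langle(\ell_H^0)^{(k)},G_\lambda(u+\cdot)\rangle$. Fix $u_0>4\lambda+1$, and write
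$$\Psi_M(t)=\iiint_{|u|\le u_0}(e^{\mathrm itwF_M}-1)+\iiint_{|u|>u_0}(e^{\mathrm itwF_M}-1-\mathrm itwF_M)+\mathrm it\int\Theta_M\,d\nu_x,\tag{A.5}$$
where
$$\Theta_M(H)=\int_{|u|>u_0}F_M\,du=\int G_\lambda(y)\big\{\ell_{H,M}^{(k-1)}(y-u_0)-\ell_{H,M}^{(k-1)}(y+u_0)\big\}dy .\tag{A.6}$$
By (A.3), the three integrands in (A.5) are dominated by
$$2\cdot1\{w>0\},\qquad Ct^2w^2|\det H|^{-1}u^{-2k},\qquad C|\det H|^{-1/2}.$$
So $\Psi_M$ converges to the same expression with $F$ and $\ell_H^0$ in place of $F_M$ and $\ell_{H,M}$. This limit is continuous in $t$.

Now let $u_0\to\infty$. The middle term vanishes, and the limiting version of (A.6) tends to $-1_{\{k=1\}}2\pi\,\mathrm{sg}(H)|\det H|^{-1/2}\int G$. Add the mean of the far part. We conclude that the $J(x_i)$ converge to independent variables with exponents
$$\Psi(t)=\mathrm it\,1_{\{k=1\}}f(x)m(x)\int G+\lim_{u_0\to\infty}\iiint_{|u|\le u_0}\big(e^{\mathrm itw(v)F(u,H)}-1\big)\,dv\,du\,\nu_x(dH).\tag{A.7}$$

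(Step 2): *Parts (i) and (ii).* We have $S_n=J/f$ for $(k,G)=(1,G_1)$. We have $\lambda_n^{-2}S_n^*=J/f+O(A^{-2})$ for $(k,G)=(3,G_3)$. If $\lambda>0$, then $F$ is not identically zero for definite $H$, which proves (ii).

If $\lambda=0$, then $F=0$ for definite $H$. For saddles,
$$F=2(k-1)!\,|\det H|^{-1/2}u^{-k}\int G .$$
This is odd in $u$ for $k=1,3$. Part (i) follows from
$$\int\{1-\cos(c/u)\}du=\pi|c|,\qquad\int\{1-\cos(c/u^3)\}du=\sqrt3\,\Gamma(2/3)|c|^{1/3}.$$

(Step 3): *Part (iii).* Lemma A.1 gives the first two claims and the limiting variance. For normality, take $k=3$, $G=G_3$ and $\eta=b$. Then $J=-A\,T_x(G_3''')$ has variance of order $\lambda_n$. Lemma A.2 gives $\operatorname{Var}J^{\rm far}\le C\lambda_n/M$.

Split $J^{\rm near}=J'+J''$ according to whether $\theta(s)\le L$ or $\theta(s)>L$. Divide the plane into squares of diameter $1$. Since $r$ has compact support, the contributions of the squares have a finite range of dependence.

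To bound $\operatorname{Var}J''$, use Lemma A.3 for pairs at distance at most $z\sqrt b$, and (A.2) with $R=\sqrt{Mb}$ for the others. For large $n$,
$$\operatorname{Var}J''\le C_M\lambda_n\{z^2\omega(L)+1/z\}.$$

By (D), the part of a square that contributes to $J'$ has area at most $C_{L,M}b$. The integrand is $O(1/b)$, so each square contributes a bounded variable. Its absolute mean is $O(b)$.

A joint cumulant of these variables vanishes unless the squares form a connected cluster, and is $O(b)$ otherwise. Thus every cumulant of $J'$ is $O(\lambda_n)$. So $(J'-EJ')/\sqrt{\lambda_n}$ is asymptotically normal along subsequences where its variance converges. Choosing $M$, then $z$, then $L$ large makes $\operatorname{Var}(J-J')/\lambda_n$ arbitrarily small. ∎

**Proof of Proposition 3.2.** Use setting (G) with $k=1$ and $G=G_1$, so that $J=fS_n/N$. Lemma A.2 gives
$$E\,J^{\rm far}(x_i)^2\le\frac C{NM}+\frac C{N^2}.\tag{A.8}$$
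Hence $\limsup_nP(\max_i|J^{\rm far}(x_i)|>\delta)\le C/(M\delta^2)$.

Since $\varpi$ has no atoms, distinct points of $\Pi$ have distinct first coordinates. By Lemmas A.4 and A.5, $\max_i|(a/f)(x_i)J^{\rm near}(x_i)|$ therefore converges to the maximum of $|a/f|\,w|F_M|$ over $\Pi$.

By (A.3), $|F_M|\le C|\det H|^{-1/2}/|u|$. So, by dominated convergence as $M\to\infty$, the intensity of $\{|a/f|\,w|F_M|>t\}$ tends to
$$\int\varpi(dx)\,\frac{4|a(x)|}{tf(x)}\int_{\det H<0}|\det H|^{-1/2}\nu_x(dH)=\frac2{\pi t|I|}\int_I|a|\gamma .\qquad∎$$

### A.3. Proofs of the theorems

Let $p_j=K_b(X_j-x)/(n\hat f(x))$ and $e_j=\sigma(X_j)V(s_j)$. By Lemma A.1, $\hat T_x(g)\to f(x)\int g$ in probability. By equicontinuity, this holds uniformly over translates of $g$ by bounded amounts.

**Proof of Theorem 3.1.**

(Step 1): *The mean function.* Proposition 3.1 and a subsequence argument show that $S_n(x)$ is tight. Taylor's formula and Lemma A.1 give
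$$\sum_jp_j\mu(X_j)-\mu(x)=\frac{b\mu'\hat T_x(uK)+\frac12b^2\mu''\hat T_x(u^2K)}{\hat T_x(K)}+o(b^2)=c_Kb^2\Big\{\frac{\mu''}2+\mu'S_n\Big\}+o_P(\varepsilon_n).$$

Given $\mathcal F$, the sum $\sum_jp_je_j$ has independent terms, and $\max_jp_j=O_P(1/nb)$. Its conditional variance is $(1+o_P(1))\sigma^2\|K\|_2^2/(nbf)$, so Lindeberg's theorem applies. Different points $x_i$ eventually use disjoint observations.

The same argument gives the second expansion with $\sum_jp_je_j^2$ in place of $\hat\sigma^2$.

(Step 2): *Estimated residuals.* For $p_j>0$, write $\hat\mu^*(X_j)-\mu(X_j)=B_j+R_j$, where
$$B_j=\sum_i\omega_{ji}\{\mu(X_i)-\mu(X_j)\},\qquad R_j=\sum_i\omega_{ji}e_i .$$
With probability tending to one, the jackknife weights satisfy
$$|\omega_{ji}|\le\frac C{nb}1\{|X_i-x|\le3b\},\qquad\#\{i:|X_i-x|\le3b\}\le Cnb .\tag{A.9}$$
The uniform convergence noted above, together with $\int uK=0$, gives $\max_j|B_j|=o_P(b)$. Taking conditional moments,
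$$\sum_jp_j(B_j+R_j)^2=o_P(b^2)+O_P(1/nb),\qquad\sum_jp_je_jB_j=O_P(b/\sqrt{nb}).$$
Finally, $\sum_jp_je_jR_j$ is a quadratic form in $O(nb)$ errors with coefficients $O((nb)^{-2})$. It is therefore $O_P(1/nb)$. Hence $\hat\sigma^2-\sum_jp_je_j^2=o_P(\varepsilon_n)$.

The remaining assertions follow from Proposition 3.1 along subsequences on which $\lambda_n$ converges in $[0,\infty]$. For a finite limit, the limit law has a non-zero Lévy measure and so is not normal. ∎

**Proof of Theorem 3.2.** The noise term is treated as in Theorem 3.1. Put $\tilde K=K_{\sqrt2}$ and $T=T_x$. Expand $\mu$ to third order, and replace $\hat T_x$ by $T$. Up to an error $O(b^4)+O_P(b/\sqrt{nb})$, the conditional bias is
$$\sum_{p=1}^3\frac{\mu^{(p)}(x)b^p}{p!}\Big\{\frac{T(u^pK^*)}{T(K)}+\frac{T(u^p\tilde K)\,T(\tilde K-K)}{T(K)T(\tilde K)}\Big\}.\tag{A.10}$$

Suppose $\int u^jg=0$ for $0\le j<k$. Then $g=G^{(k)}$ with $G$ compactly supported. Use (A.4) and (A.7) along subsequences with bounded $\lambda_n$, and Lemma A.1 otherwise. This gives
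$$T(g)=O(b^k)+O_P\big(b\min(\lambda_n^{k-1},\lambda_n^{-1/2})\big).$$
For $k=1$ this is $O_P(b)$. For $k=2$ it is $O(b^2)+o_P(\varrho_n)$, because $b\lambda_n=\lambda_n^2/A$.

We may take $k=1$ for $u\tilde K$ and $u^3K^*$, and $k=2$ for $u^2K^*$ and $\tilde K-K$. For $uK^*$ we may take $k=3$. So (A.10) equals $c_Kb^2\mu'S_n^*+O_P(b^4)+o_P(b^2\varrho_n)$.

Since $nb^5\varrho_n^2=\min(nb^9A^4,nb^4/A)$, the stated condition is sufficient. If it fails, pass to a subsequence on which $nb^5\varrho_n^2\to c\in(0,\infty]$ and $\lambda_n$ converges in $[0,\infty]$. By Proposition 3.1, $S_n^*/\varrho_n$ has a non-degenerate limit, independent of that of $Z_n^*$. For $c<\infty$, the limit of the standardised estimator is therefore not $N(0,1)$. For $c=\infty$, it is not tight. ∎

**Proof of Theorem 3.3.** Write $q=q_\tau\sim\sqrt{2\log N}$. The assumptions imply $N^2b\to0$, so the kernel windows at the $x_i$ are eventually disjoint.

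(Step 1): *Studentisation.* By Lemma A.1 and a union bound, $\max_i|\hat T_{x_i}(g)-f(x_i)\int g|\to0$ in probability for each $g$. So, with probability tending to one, (A.9) holds at every $x_i$.

On that event, conditional fourth moments give
$$E[(\hat\sigma^2(x_i)-\sigma^2(x_i))^2\mid\mathcal F]\le C(b^2+1/nb).$$
Lemma A.1 also gives $E\,\hat T_{x_i}(K^2-\|K\|_2^2K)^2\le C(b+1/nb)$.

Let $\varsigma_i^2=\operatorname{Var}(\hat\mu_b(x_i)\mid\mathcal F)$. Since $Nq^4(b+1/nb)\to0$, the half-width of $\hat C(x_i)$ is $\varsigma_i\{q+o_P(1/q)\}$, uniformly in $i$.

Put $d_i=\{E[\hat\mu_b(x_i)\mid\mathcal F]-\mu(x_i)\}/\varsigma_i$. Given $\mathcal F$, the estimators at the $x_i$ are independent. Their Berry–Esseen errors sum to $O_P(N/\sqrt{nb})=o_P(1)$. So, up to $o(1)$, the coverage lies between two quantities of the form
$$E\prod_{i\le N}\{1-\pi(d_i)\},\qquad\pi(d)=P(|N(0,1)+d|>q'),\tag{A.11}$$
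with deterministic $q'=q+o(1/q)$.

(Step 2): *The shifts.* Let $a=c_K\mu'\sqrt f/(\sigma\|K\|_2)$. Taylor's formula and Lemma A.1 give, uniformly in $i$,
$$d_i=\sqrt{nb^5}\,\{a(x_i)S_n(x_i)(1+o_P(1))+O_P(1)\}+O_P(b\sqrt N).$$
By Proposition 3.2, $\max_i|d_i|/q\xrightarrow{d}\kappa\mathcal M$, where $P(\mathcal M\le t)=e^{-\chi/t}$. On the event $\max_i|d_i|>(1+\delta)q$, the product in (A.11) tends to zero. This settles the case $\kappa=\infty$.

Let $\kappa<\infty$. With probability tending to one, $|d_i|>q^{-2}$ implies $|f(x_i)S_n(x_i)|/N>q^{-4}$, for all $i$. Apply the decomposition of setting (G) with $M=1$. By Lemmas A.4 and A.5, the near part is non-zero for $O_P(1)$ indices. By (A.8), the far part exceeds $q^{-4}$ in absolute value for $O_P(q^8)$ indices. Hence only $O_P(q^8)$ indices have $|d_i|>q^{-2}$.

On the event $\max_i|d_i|<(1-\delta)q$, these indices contribute $O_P(q^8e^{-\delta^2q^2/3})=o_P(1)$ to $\sum_i\pi(d_i)$. For all other indices, $N\pi(d_i)\to-\log(1-\tau)$ uniformly. So on this event the product in (A.11) is $1-\tau+o_P(1)$.

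Letting $\delta\to0$, the coverage tends to $(1-\tau)P(\kappa\mathcal M<1)=(1-\tau)e^{-\kappa\chi}$. ∎

**Remark A.1.** Theorems 3.1 and 3.3 also hold when $w$ is uniform on a bounded convex set, because they use only $k=1$. Integration by parts in Lemma A.2 then produces a boundary term of $L^1$ norm $O(\eta\sqrt A)$. Summed over all $x_i$, this is $O(A^{-1/2})$. Lemma A.5 is unaffected, since $\Pi$ has no point with $v$ on the boundary.

## References

Aizenman, M. and Warzel, S. (2015). On the ubiquity of the Cauchy distribution in spectral problems. *Probab. Theory Related Fields* **163**, 61–87.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Beliaev, D. and Hegde, A. (2026). High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434.

Berry, M.V. (1982). Universal power-law tails for singularity-dominated strong fluctuations. *J. Phys. A* **15**, 2735–2749.

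Bosq, D. (1997). Parametric rates of nonparametric estimators and predictors for continuous time processes. *Ann. Statist.* **25**, 982–1000.

Castellana, J.V. and Leadbetter, M.R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* **21**, 179–193.

Fan, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87**, 998–1004.

Hallin, M., Lu, Z. and Tran, L.T. (2004). Local linear spatial regression. *Ann. Statist.* **32**, 2469–2500.

Kurisu, D. (2019). On nonparametric inference for spatial regression models under domain expanding and infill asymptotics. *Statist. Probab. Lett.* **154**. arXiv:1804.09402.

Kurisu, D. (2022). Nonparametric regression for locally stationary random fields under stochastic sampling design. *Bernoulli* **28**. arXiv:2005.06371.

Lu, Z. and Tjøstheim, D. (2014). Nonparametric estimation of probability density functions for irregularly observed spatial data. *J. Amer. Statist. Assoc.* **109**, 1546–1564.

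Muirhead, S. (2020). A second moment bound for critical points of planar Gaussian fields in shrinking height windows. *Statist. Probab. Lett.* **160**. arXiv:1901.11336.

Peccati, G. and Stecconi, M. (2024). Nodal volumes as differentiable functionals of Gaussian fields. arXiv:2403.20243.

van Hove, L. (1953). The occurrence of singularities in the elastic frequency distribution of a crystal. *Phys. Rev.* **89**, 1189–1193.
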